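# A short proof of the Hebb rule for perceptrons with independent inputs and small connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wiegerinck and Coolen found that a large perceptron trained on all input vectors has, in leading order, the connections of the (biased) Hebb rule. We prove this from Bessel's inequality and the mean value theorem. The inputs are independent, the largest normalized connection $\tau$ tends to zero, the mean output stays away from $\pm1$, and errors are measured in Euclidean norm. The central limit theorem serves only to evaluate two scalars. A second short argument, using the Berry–Esseen inequality, gives the optimal error $O(\tau)$. The componentwise expansion for unbiased inputs is false under its original hypothesis; we prove it to all orders for typical tasks drawn from a hypercube. For separable patterns we also show that the solutions of the equations proposed for training with noise exist and tend to the maximally stable connections as the noise vanishes.

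## 1. Introduction

A perceptron performs a given task when its connections satisfy one inequality for each input vector. Wiegerinck and Coolen [1] asked for an explicit expression for such connections. Their central result concerns training on the whole of $\{-1,1\}^N$ with independent inputs. If no connection dominates, the leading term is the Hebb rule, or for biased inputs the rule of [2]. This is the theorem for which we give a simpler proof. It is derived in [1] from a formal Edgeworth series and, for biased inputs, from a Gaussian replacement. The difficulty is that the error of the Gaussian replacement can be as large as the individual connections.

Rigorous versions exist in other fields. Matulef *et al* [3], building on [4], treat uniform inputs with a threshold. Bennett *et al* [5] extend this to inputs with a common bias. The error stated in [5] is $O(\tau^{1/4})$ in Euclidean norm, where $\tau$ is the largest normalized connection. The shortest proof known to us is that of Ai *et al* [6, proposition 4.1], which gives $O(\tau^{1/2})$ for symmetric inputs without a threshold. It takes three lemmas and two forms of the Berry–Esseen theorem. One first shows that the Hebb vector has small components, and then makes a further Gaussian approximation in the direction of that vector.

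In this paper we use two elementary facts instead, and treat all biases and thresholds at once. In section 3.1 they show in a few lines, without any limit theorem, that the Hebb vector is close to a multiple of the connection vector. In section 3.2 they give the error $O(\tau)$, which is optimal. Section 3.3 treats the finite-size corrections of [1], which need an additional hypothesis. Sections 2 and 4 deal with the fixed-point equation and the limit of zero training noise. No result of [1] is assumed. We write (WC$n$) for equation ($n$) of that paper.

## 2. The fixed-point equation

We put $\operatorname{sgn}(0)=1$. Let $\langle\cdots\rangle$ be the average over a strictly positive distribution on $\Omega\subseteq\{-1,1\}^N$. Let the task be $T(s)=\operatorname{sgn}(B\cdot s)$, with $B\cdot s\neq0$ on $\Omega$. The starting point (WC4) of [1] is that, for $u(s)=\operatorname{sgn}(J\cdot s)$,

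$$u=T\ \text{ on }\Omega\qquad\Leftrightarrow\qquad\langle su\rangle=\langle sT\rangle .\tag{1}$$

The implication from left to right is immediate. The converse follows from

$$B\cdot\langle s(T-u)\rangle=\langle|B\cdot s|\,|T-u|\rangle .$$

Both statement and argument go back to Chow [7], and we claim no simplification of this line. Equation (1) says that the correlations $\langle sT\rangle$ determine the set of solutions. The real work is to express a solution in terms of them, and for that we shall not need (1).

## 3. Homogeneous distributions

Let $\Omega=\{-1,1\}^N$, and let the $s_i$ be independent with means $a_i\in(-1,1)$. The variables

$$x_i=(s_i-a_i)/\sigma_i\qquad\qquad\sigma_i=\sqrt{1-a_i^2}$$

are orthonormal. For any function $f$ of the input we call $H[f]=\langle xf\rangle\in\mathbb R^N$ its Hebb vector.

Let $(J;J_0)$, with $J\ne0$, be any perceptron performing the task, so that $T=\operatorname{sgn}(h)$ with $h=J\cdot s+J_0$. We scale it so that $h$ has unit variance, and write

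$$h=\theta+w\cdot x\qquad w_i=\sigma_iJ_i\qquad\|w\|=1\qquad\theta=J_0+J\cdot a\qquad\tau=\max_i|J_i| .\tag{2}$$

For biases bounded away from $\pm1$, the condition $\tau\to0$ is the central limit condition under which [1] works. Let $\varphi$ be the standard Gaussian density.

**Theorem.** *There is an absolute constant $C$ such that, for all $N$, all biases and every solution normalized as in (2),*

$$\big\|H[T]-2\varphi(\theta)w\big\|\le C\tau\qquad\qquad\big|\langle T\rangle-\operatorname{erf}(\theta/\sqrt2)\big|\le C\tau .\tag{3}$$

The connections follow by inverting (3). Define, from the task alone,

$$\theta^{\rm H}=\sqrt2\operatorname{erf}^{-1}\langle T\rangle\qquad J_i^{\rm H}=\frac{\langle(s_i-a_i)T\rangle}{2\varphi(\theta^{\rm H})(1-a_i^2)}\qquad J_0^{\rm H}=\theta^{\rm H}-J^{\rm H}\cdot a .\tag{4}$$

These are (WC14) and (WC15), with the scale factor $Z=2$. Suppose that $\tau\to0$ and that $\langle T\rangle$ stays away from $\pm1$. Since $\operatorname{erf}^{-1}$ is Lipschitz on compact subsets of $(-1,1)$, equation (3) shows that the field $h^{\rm H}=J^{\rm H}\cdot s+J_0^{\rm H}$ obeys

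$$\langle(h^{\rm H}-h)^2\rangle=(\theta^{\rm H}-\theta)^2+\sum_i\sigma_i^2(J_i^{\rm H}-J_i)^2=O(\tau^2).\tag{5}$$

This is the precise meaning of 'leading order'. Note that the threshold is controlled through the combination $J_0+J\cdot a$. For equal biases (4) gives the proportionality (WC16). For $a=0$ and $J_0=0$, equation (3) gives $\|J-\sqrt{\pi/2}\,\langle sT\rangle\|=O(\tau)$, the leading term of (WC10).

### 3.1. The leading order

Our first tool is Bessel's inequality,

$$\|H[f]\|^2\le\langle f^2\rangle .\tag{6}$$

Our second is the mean value theorem. Let $h_i^\pm$ be the field with $s_i$ set to $\pm1$, so that $h_i^+-h_i^-=2J_i$. For differentiable $g$, averaging over $s_i$ gives

$$H_i[g(h)]=\tfrac12\sigma_i\big\langle g(h_i^+)-g(h_i^-)\big\rangle=w_i\big\langle g'(\tilde h_i)\big\rangle\qquad\text{with}\quad|\tilde h_i-h|\le2\tau .\tag{7}$$

From these two facts alone we show that

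$$\min_\lambda\|H[T]-\lambda w\|\le4\tau^{1/3}.\tag{8}$$

*Proof.* We compare the perceptron with a neuron at inverse temperature $\beta>0$. Put

$$g(z)=\tanh(\beta z)\qquad G=H[g(h)]\qquad\lambda=\langle g'(h)\rangle\qquad r=\mathrm e^{4\beta\tau}.$$

Since $|(\ln g')'|\le2\beta$, equation (7) shows that $\lambda w_i$ equals $G_i$ times a factor between $1/r$ and $r$. By (6) we have $\|G\|\le1$. Hence

$$\|G-\lambda w\|\le r-1\qquad\text{and so}\qquad\lambda\le r .$$

Since $(\operatorname{sgn}-g)^2=(1-|g|)^2\le1-g^2=g'/\beta$, inequality (6) also gives

$$\|H[T]-G\|^2\le\lambda/\beta\le r/\beta .$$

Now write $t=\tau^{1/3}$ and choose $\beta=1/(4t^2)$. The two distances add up to at most $\mathrm e^t-1+2t\,\mathrm e^{t/2}$, which is below $4t$ for $t\le\frac14$. For $t>\frac14$, the choice $\lambda=0$ satisfies (8). ∎

Two scalars remain to be evaluated. With $y=w\cdot x$, the minimizing $\lambda$ in (8) and the mean output are

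$$w\cdot H[T]=\langle y\operatorname{sgn}(y+\theta)\rangle\qquad\qquad\langle T\rangle=\langle\operatorname{sgn}(y+\theta)\rangle .$$

For a standard Gaussian $y$ these equal $2\varphi(\theta)$ and $\operatorname{erf}(\theta/\sqrt2)$. Our $y$ has unit variance and is a sum of independent centred terms bounded by $2\tau$. It is therefore uniformly integrable, and by the central limit theorem it becomes standard Gaussian as $\tau\to0$. Both scalars thus differ from their Gaussian values by $o(1)$. (It suffices to check this on subsequences along which $\theta$ has a finite or infinite limit.)

This proves (3) and (5) with errors $o(1)$, and with them the leading-order result of [1] for biased and unbiased inputs alike.

Both tools are familiar. The use of (6) is standard in work on Chow's theorem [8]. Identity (7) is the integration by parts of Stein's method, which Goldstein and Wei [9] apply to smooth outputs. Smoothing the sign is mentioned, and set aside, in [6]. What we add is that for $\tanh$ the smoothing error is bounded by the proportionality factor $\lambda$ itself, which (6) bounds in turn. No separate estimate of the probability of small fields is needed.

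### 3.2. The optimal error

To obtain (3) as stated, we let one part of the inputs do the smoothing for the other. The argument uses (6) and (7), but not (8).

We need the classical Berry–Esseen inequality [10, section XVI.5]. Let $Y_j$ be independent and centred, with total variance $v^2>0$. Then the distribution function of $\sum_jY_j$ differs from that of the centred Gaussian of variance $v^2$ by at most $6v^{-3}\sum_j\langle|Y_j|^3\rangle$.

For $|Y_j|\le2\tau$ and $v\ge\frac12$ this bound is at most $24\tau$. By integration by parts, the average of a function of bounded variation then differs from its Gaussian average by at most $24\tau$ times the total variation.

*Proof of (3).* The second inequality is the statement just made, applied to the sign function. For the first we may assume $\tau\le\frac12$, since its left-hand side is at most 2. Then all $w_i^2\le\frac14$, so the indices can be divided into two groups $A$ and $A'$, each contributing at least $\frac14$ to $\sum_iw_i^2=1$. Put

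$$h_A=\theta+\sum_{i\in A}w_ix_i\qquad v^2=\sum_{i\in A'}w_i^2\qquad g(z)=\operatorname{erf}\big(z/(v\sqrt2)\big).$$

The average of $T$ over the inputs in $A'$ is $g(h_A)+O(\tau)$, uniformly in the other inputs. So by (6)

$$\sum_{i\in A}\big(H_i[T]-H_i[g(h_A)]\big)^2=O(\tau^2).$$

Both $\sup|g''|$ and $\int|g''|$ are bounded by absolute constants. For $i\in A$ we apply (7), and then the Berry–Esseen inequality, to the field $h_A$:

$$H_i[g(h_A)]=w_i\big[\langle g'(h_A)\rangle+O(\tau)\big]=w_i\big[2\varphi(\theta)+O(\tau)\big].$$

The value $2\varphi(\theta)$ arises because $g'/2$ is the Gaussian density of variance $v^2$, while $h_A$ has mean $\theta$ and variance $1-v^2$. Together the last two displays give

$$\sum_{i\in A}\big(H_i[T]-2\varphi(\theta)w_i\big)^2=O(\tau^2).$$

Exchange $A$ and $A'$, and add. ∎

Appendix B shows that the order $\tau$ in the first inequality of (3) cannot be improved.

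### 3.3. Unbiased distribution: finite-size corrections

Now let $a=0$, $T(s)=\operatorname{sgn}(B\cdot s)$, $w=B/\|B\|$ and $c_i=\langle s_iT\rangle$. The expansion (WC11), which contains (WC10), reads

$$w_i=\sqrt{\frac\pi2}\,c_i\Big[1-\frac\pi6c_i^2+\frac{\pi^2}{16}\sum_jc_j^4\Big]+O(N^{-5/2}).\tag{9}$$

The hypothesis $w_i=O(N^{-1/2})$ made in [1] is not sufficient for this (appendix B). The following is true.

*Fix $\delta\in(0,1]$, and draw $B$ uniformly from any axis-parallel cube of side $2\delta$ inside $[-1,1]^N$. Except with probability exponentially small in $N$, equation (9) holds uniformly in $i$, and the expansion continues to every fixed order. The constants depend only on $\delta$ and the order.*

The case $\delta=1$ is the ensemble simulated in [1]. Small $\delta$ describes a slight random perturbation of a given task vector.

*Proof.* Almost surely $B\cdot s$ never vanishes. Averaging $\operatorname{sgn}(z)=\frac2\pi\int_0^\infty\sin(kz)\,\mathrm dk/k$, valid for $z\ne0$, gives the exact formula

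$$c_i=\frac2\pi\int_0^\infty\frac{\mathrm dk}k\,\sin(kB_i)\prod_{j\ne i}\cos(kB_j).\tag{10}$$

We use this in place of the Hermite series (WC8). By appendix A, outside an event of exponentially small probability, we have $\|B\|\ge\frac12\delta\sqrt N$ and the range $k>1$ contributes an exponentially small amount for every $i$. In particular $w_j=O(N^{-1/2})$.

With $t=k\|B\|$, the range $k\le1$ contributes

$$\frac2\pi\int_0^{\|B\|}\mathrm dt\,\frac{\tan(tw_i)}t\,\mathrm e^{-t^2/2-D(t)}\qquad D(t)=-\sum_j\Big[\ln\cos(tw_j)+\tfrac12t^2w_j^2\Big].$$

Here $|tw_j|\le1$ and $D\ge0$. Taylor's theorem therefore applies to $\tan$, $\ln\cos$ and $\mathrm e^{-D}$ with uniform remainders:

$$\frac{\tan(tw_i)}t=w_i\Big[1+\tfrac13t^2w_i^2+O(t^4N^{-2})\Big]$$

$$\mathrm e^{-D}=1-\tfrac1{12}t^4\sum_jw_j^4+O\big((t^6+t^8)N^{-2}\big).$$

We integrate the product against $\mathrm e^{-t^2/2}$. Extending the integrals of the polynomial terms to infinity costs an exponentially small amount, so

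$$\sqrt{\frac\pi2}\,c_i=w_i+\tfrac13w_i^3-\tfrac14w_i\sum_jw_j^4+O(N^{-5/2}).\tag{11}$$

In particular $w_i=\sqrt{\pi/2}\,c_i+O(N^{-3/2})$. Substituting this in the two correction terms yields (9).

Longer Taylor polynomials continue (11) to any fixed order. Each correction is $w_i$ times a monomial in $w_i^2$ and the sums $\sum_jw_j^{2m}=O(N^{1-m})$, $m\ge2$. If the components of $w$ change by at most $\eta=O(N^{-1/2})$, each correction changes by $O(\eta/N)$. Every further substitution thus gains a factor $1/N$, and the series can be inverted to the same order. ∎

The Fourier representation is the one underlying [1]. That generic coefficients suppress lattice effects is known from work on the normal approximation; see for instance [11].

## 4. Inhomogeneous distributions: the limit of zero training noise

Consider $p$ patterns $\xi^\mu$, and put $\zeta^\mu=T(\xi^\mu)\xi^\mu$ and $\gamma_\mu=J\cdot\zeta^\mu$. We assume that the maximal stability $\kappa=\max_{\|J\|=1}\min_\mu\gamma_\mu$ is positive, and let $J^*$ attain it. For training with noise, approximations in [1] lead to (WC21), or equivalently (WC22):

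$$J=\sum_\mu\frac{q_\mu}{\gamma_\mu}\zeta^\mu\qquad q_\mu=\frac{\mathrm e^{-\Lambda\gamma_\mu^2}}{\sum_\nu\mathrm e^{-\Lambda\gamma_\nu^2}}\qquad\gamma_\mu>0 .\tag{12}$$

Zero noise corresponds to $\Lambda\to\infty$. We take (12) as given, and do not justify the approximations behind it. The limit is obtained in [1] by assuming that solutions exist and are analytic in $1/\Lambda$. Neither assumption is necessary.

*For every $\Lambda>0$ equation (12) has a solution. Every solution is a unit vector and satisfies*

$$J\cdot J^*\ge\Big(1+\frac{\ln p}{\Lambda\kappa^2}\Big)^{-1/2}.\tag{13}$$

*For fixed patterns, therefore, $J\to J^*$ as $\Lambda\to\infty$.*

*Proof.* Consider $\sum_\mu\int_{\gamma_\mu}^\infty\mathrm e^{-\Lambda z^2}\mathrm dz/z$ on the non-empty part of the unit sphere where all $\gamma_\mu>0$. It diverges at the boundary, so it has a minimum. There its gradient is a multiple of $J$. The scalar product with $J$ fixes the multiple and gives (12).

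For any solution, the scalar product of (12) with $J$ gives $\|J\|=1$. Hence $\min_\mu\gamma_\mu\le\kappa$, and $q_\mu\le\exp[-\Lambda(\gamma_\mu^2-\kappa^2)]$. It follows that

$$\Lambda\sum_\mu q_\mu(\gamma_\mu^2-\kappa^2)\le-\sum_\mu q_\mu\ln q_\mu\le\ln p .$$

The scalar product of (12) with $J^*$ and Jensen's inequality now give

$$J\cdot J^*\ge\kappa\sum_\mu\frac{q_\mu}{\gamma_\mu}\ge\kappa\Big(\sum_\mu q_\mu\gamma_\mu^2\Big)^{-1/2}\ge\kappa\Big(\kappa^2+\frac{\ln p}\Lambda\Big)^{-1/2}.\qquad∎$$

The link between weak training noise and maximal stability is due to Wong and Sherrington [12]. That minimizers of rapidly decaying losses approach maximal stability is shown by Rosset *et al* [13]. The entropy bound is the standard estimate for a soft minimum.

## 5. Discussion

The Hebb rule appears because the response of a smooth neuron to one input is that input's connection times an average slope, and this slope hardly depends on which input is chosen. Bessel's inequality transfers the property to the sign function for all components together. This removes the Hermite series and the separate treatment of biased inputs in [1]. It also removes the preliminary estimates on the Hebb vector in [6], and gives a smaller error.

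Our statements differ from those of [1] in how errors are measured. For arbitrary tasks with small connections the Hebb rule holds in norm, but it can fail for individual components. For unbiased inputs and typical tasks from a hypercube it holds component by component, with the corrections that Wiegerinck and Coolen computed.

## Appendix A. Two estimates for random tasks

A bar denotes the average over the cube of section 3.3, in which the $B_j$ are independent. Hoeffding's inequality [14] states that a sum of $N$ independent variables in $[0,1]$ falls $\epsilon N$ below its mean with probability at most $\mathrm e^{-2\epsilon^2N}$. Since $\overline{B_j^2}\ge\delta^2/3$, the event $\|B\|^2<\delta^2N/4$ has exponentially small probability.

Next put $\psi(k)=|\sin(\delta k)/(\delta k)|$, so that $|\overline{\cos(kB_j)}|\le\psi(k)$. Then

$$\big|\overline{\cos(kB_j)\cos(lB_j)}\big|\le Q(k,l)\equiv\tfrac12[\psi(k-l)+\psi(k+l)].$$

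For $k,l\ge1$ we have $Q\le\rho\equiv\frac12[1+\sup_{z\ge2}\psi(z)]<1$. We also have $\int_{\mathbb R}Q^2\,\mathrm dl\le\int_{\mathbb R}\psi^2=\pi/\delta$.

Let $R_i$ be the integral in (10) over $k>1$, without the prefactor. We use $1/(kl)\le\frac12(k^{-2}+l^{-2})$ and the symmetry of $Q$ to find, for $N\ge3$,

$$\overline{R_i^2}\le\int_1^\infty\!\!\int_1^\infty\frac{\mathrm dk\,\mathrm dl}{kl}\,Q^{N-1}\le\rho^{N-3}\int_1^\infty\frac{\mathrm dk}{k^2}\int_{\mathbb R}Q^2\,\mathrm dl\le\frac\pi\delta\,\rho^{N-3}.$$

The first step is made with a finite upper limit, which is then removed by Fatou's lemma. By Markov's inequality, $\max_i|R_i|\le\rho^{N/4}$ except with probability $O(N\rho^{N/2})$.

## Appendix B. Limits of the componentwise expansion

In voting theory it is known that influence need not become proportional to weight [15]. Here we need an example that defeats *every* solution of the task. Take uniform inputs, $n$ even, $N=n+7$ and

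$$T=\operatorname{sgn}(4M+Y)\qquad M=s_1+\dots+s_n\qquad Y=s_{n+1}+\dots+s_{n+7}.$$

All normalized components of the task vector are of order $N^{-1/2}$. The output is $\operatorname{sgn}(M)$ unless $M=0$, in which case it is $\operatorname{sgn}(Y)$. The probability of $M=0$ is $P=2^{-n}\binom n{n/2}\sim\sqrt{2/(\pi n)}$. With $c=\langle sT\rangle$ we have

$$\sum_{i\le n}c_i=\langle|M|\rangle=nP\qquad\qquad\sum_{i>n}c_i=P\langle|Y|\rangle=\tfrac{35}{16}P .$$

Let $d=(-2/n,\dots,-2/n,1,\dots,1)$ be the mean of the inputs with $M=-2$ and $Y=7$. On these inputs $T(s)=-1$ and $T(-s)=1$. Every solution, with or without threshold, therefore has $J\cdot d<0$.

On the other hand $c\cdot d=3P/16$ and $\sum_i|d_i|=9$. Hence

$$\max_i|c_i-\lambda J_i|\ge P/48\qquad\text{for every solution }J\text{ and every }\lambda\ge0 .$$

No solution satisfies (WC10), even if its error $O(N^{-3/2})$ is relaxed to $o(N^{-1/2})$. Since the task vector has $\tau$ of order $N^{-1/2}$, the example also shows that the first bound in (3) is optimal up to the constant.
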